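# ON THE HARDNESS OF ONE STEP OF LOCAL SEARCH FOR THE TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Papadimitriou and Steiglitz that, when distances are unrestricted, it is NP-hard to tell whether a given traveling salesman tour is optimal or far from optimal. Hence, unless $P=NP$, no local search algorithm with polynomial-time iterations has a bounded error ratio. The proof uses a chain of pentagons and needs no case analysis.

**Key words.** traveling salesman problem, local search, Hamiltonian circuit, NP-complete

**1. Introduction.** In the traveling salesman problem (TSP) one seeks a shortest closed route through $r$ cities whose pairwise distances are given. A local search algorithm repeatedly replaces a tour by a shorter neighboring tour, and stops when there is none. Papadimitriou and Steiglitz [3] proved that if such an algorithm always stops within a fixed factor of the optimum, then even deciding whether it stops at a given tour is NP-hard. Its iterations therefore cannot run in polynomial time unless $P=NP$.

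The difficulty lies in showing that the Hamiltonian circuit problem stays hard when a Hamiltonian path is supplied. In [3] each node of a digraph is replaced by a six-node digraph, whose two possible traversals are found by examining thirteen paths. An induction excludes one of the traversals, and a second reduction removes the directions, leaving eighteen nodes for each original node. The textbook proof [4, §19.9] uses an undirected eight-node "diamond", whose traversals must also be classified. De Biasi [1] instead reopens the reduction from satisfiability to the directed Hamiltonian circuit problem, adds a dummy variable, and then removes the directions.

Here each node is replaced by a plain cycle of length five, and the cycles are linked in a chain. No traversals have to be classified, because the first link used by a Hamiltonian circuit would give some node three edges. The construction goes directly from digraphs to undirected graphs, and the only result assumed is the NP-completeness of the directed Hamiltonian circuit problem [2], which [3] also assumes. We recover Theorems 3, 5, 6 and 7 of [3], with a necessary proviso on membership in NP in the case of Theorem 6.

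The plan of threading a known path through a chain of subgraphs comes from [3]. Representing a node by a path with an entrance and an exit comes from [2], and the choice of distances follows [3] and Sahni and Gonzalez [5]. Our contribution is the pentagon and the degree argument, which we have not seen elsewhere.

One other known argument should be compared with ours (see Yannakakis [6]). On the two-valued instances of [5], local search makes at most $r$ improvements, so running it to the end would give a polynomial-time approximation algorithm. If one wants only to exclude polynomial-time iterations, this is shorter than any of the constructions above, ours included. However, it uses a sequence of adaptive calls and the tours they return. It does not give the many-one hardness, established in [3], of recognizing suboptimal tours or of the yes-or-no outcome of a single iteration. It is this full result whose proof we simplify.

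**2. Tours and local search algorithms.** An *instance* $c$ of the TSP assigns a nonnegative integer distance, written in binary, to each unordered pair of $r$ cities. A *tour* $f$ is a circuit through all the cities, and its *cost* $c(f)$ is the sum of its $r$ distances.

DEFINITION. Let $\varepsilon\ge 0$. A tour $f$ is *$\varepsilon$-suboptimal* for $c$ if $c(f)>(1+\varepsilon)c(s)$ for some tour $s$.

As in [3], a *local search algorithm* is specified by a function IMPROVE$(f,c)$. This returns a cheaper tour from a prescribed neighborhood of $f$ if there is one, and 'no' otherwise. Given $c$ and an arbitrary starting tour, the algorithm applies IMPROVE until the answer is 'no', and then outputs the current tour. The neighborhoods may have any size and form.

DEFINITION. A local search algorithm is *$\varepsilon$-approximate* if it never outputs an $\varepsilon$-suboptimal tour. It is *exact* if it is $0$-approximate.

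Throughout, NP-hardness refers to polynomial-time many-one reductions.

**3. The complexity of a single iteration.** The directed Hamiltonian circuit problem (DHC) asks whether a digraph has a directed circuit visiting every node exactly once. It is NP-complete [2], and we may assume that the digraph has at least two nodes and no loops.

DEFINITION. The *restricted undirected Hamiltonian circuit problem* (RUHC) is the following: given a graph $G$ and a Hamiltonian path of $G$ with nonadjacent ends, decide whether $G$ has a Hamiltonian circuit.

Let $D$ be a loopless digraph with nodes $1,\dots,n$, where $n\ge2$. Form an undirected graph $G$ on $5n$ nodes (Fig. 1) consisting of

- a *pentagon* $(a_i,x_i,y_i,m_i,b_i,a_i)$ for each node $i$;
- a *link* $b_ia_{i+1}$ for each $i<n$;
- an edge $y_ix_j$ for each arc $(i,j)$ of $D$.

Then
$$R=(a_1,x_1,y_1,m_1,b_1,\ a_2,x_2,y_2,m_2,b_2,\ \dots,\ a_n,x_n,y_n,m_n,b_n)$$
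is a Hamiltonian path of $G$ with nonadjacent ends.

```
    arcs into i            arcs out of i
             \               /
             x_i --------- y_i
              |             |
              |            m_i
              |             |
b_(i-1) ==== a_i --------- b_i ==== a_(i+1)
```

FIG. 1. *The $i$th pentagon. Links are drawn double.*

THEOREM 1. RUHC *is* NP-*complete.*

The proof rests on one observation.

LEMMA. *No Hamiltonian circuit of $G$ contains a link.*

*Proof of Lemma.* Suppose that a Hamiltonian circuit contains the link $b_ia_{i+1}$, with $i$ least. It uses no link at $a_i$, so it uses both pentagon edges at $a_i$. It also uses both edges at $m_i$, which has degree two. It therefore has three edges at $b_i$, namely $b_ia_i$, $b_im_i$ and $b_ia_{i+1}$. This is impossible. □

*Proof of Theorem 1.* The problem is in NP, and $(G,R)$ can be computed from $D$ in polynomial time. We show that $G$ has a Hamiltonian circuit if and only if $D$ does. Consider the paths
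$$Q_i=(x_i,a_i,b_i,m_i,y_i),\qquad i=1,\dots,n,$$
which partition the nodes of $G$. Replacing each node $i$ by $Q_i$ turns a Hamiltonian circuit of $D$ into one of $G$.

Conversely, let $C$ be a Hamiltonian circuit of $G$. By the lemma, $C$ uses both pentagon edges at every $a_i$ and every $m_i$, so it contains every $Q_i$. Apart from links, the only edges between different paths are the edges $y_ix_j$ for arcs $(i,j)$. Follow $C$, beginning along $Q_1$ from $x_1$ to $y_1$. It leaves each path at its $y$-end and enters the next at its $x$-end, by an edge representing an arc. The order in which it visits the paths is thus a Hamiltonian circuit of $D$. □

We now pass to the TSP. For $\varepsilon\ge0$ let
$$L_\varepsilon=\{(c,f): \text{the tour } f \text{ is $\varepsilon$-suboptimal for } c\}.$$

THEOREM 2. *Fix a real $\varepsilon\ge0$. From a digraph $D$ one can compute in polynomial time an instance $c$, with positive distances, and a tour $f$ such that*

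(a) *if $D$ has no Hamiltonian circuit, then $f$ is optimal;*

(b) *if $D$ has a Hamiltonian circuit, then $f$ is $\varepsilon$-suboptimal.*

*Hence $L_\varepsilon$ is* NP-*hard. It is* NP-*complete when $\varepsilon$ is rational.*

*Proof.* Fix an integer $k\ge\varepsilon$. The cities are the $r=5n$ nodes of $G$. Two cities are at distance $1$ if they are adjacent in $G$, and at distance $kr+2$ otherwise. Let $f$ be the tour obtained by joining the ends of $R$. It has exactly one long edge, so
$$c(f)=(k+1)r+1>(1+\varepsilon)r.$$
Every tour with a long edge costs at least $c(f)$. The remaining tours are the Hamiltonian circuits of $G$, and they cost $r$. By the proof of Theorem 1, such a tour exists exactly when $D$ has a Hamiltonian circuit. This gives (a) and (b).

For rational $\varepsilon$, membership in $L_\varepsilon$ can be verified in polynomial time from a tour $s$ with $c(f)>(1+\varepsilon)c(s)$. □

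Some condition on $\varepsilon$ is needed for membership in NP, although [3] states none. On four cities, give the three perfect matchings total costs $0$, $q$ and $p+q$. The tour formed by the first and third is $\varepsilon$-suboptimal exactly when $p/q>\varepsilon$, so $L_\varepsilon$ is undecidable for noncomputable $\varepsilon$. The main theorem needs no such condition.

THEOREM 3. *Fix a real $\varepsilon\ge0$. For every $\varepsilon$-approximate local search algorithm for the* TSP, *it is* NP-*hard to decide whether* IMPROVE$(f,c)\ne$ 'no'. *In particular, if $P\ne NP$, no local search algorithm with polynomial time per iteration is $\varepsilon$-approximate.*

*Proof.* Given $D$, construct $c$ and $f$ as in Theorem 2. If $D$ has no Hamiltonian circuit, then $f$ is optimal, so IMPROVE$(f,c)=$ 'no'. If $D$ has one, then IMPROVE$(f,c)\ne$ 'no', since otherwise the algorithm started at $f$ would output the $\varepsilon$-suboptimal tour $f$. This reduces DHC to the outcome of one call of IMPROVE. □

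Theorem 3 remains true if $\varepsilon$ grows with the number of cities, provided that $\varepsilon\le 2^{r^d}$ for a fixed integer $d$, because $k=2^{r^d}$ has only polynomially many bits. For $\varepsilon>0$ the instances constructed violate the triangle inequality, and no claim is made about the metric TSP. For $\varepsilon=0$ we may take $k=0$. All distances are then $1$ or $2$, so the result on exact local search holds for metric instances as well.
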